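\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{times}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\brbm}{\mathsf{B}\textup{-}\mathsf{RBM}}
\newcommand{\dbn}{\mathsf{DBN}}
\newcommand{\fdbn}{\mathsf{DBN}^{\mathrm{free}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Approximation Rates for Deep Belief Networks with Real-Valued Visible Units}
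\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how fast deep belief networks with binary hidden layers of sizes $m$ and $m+1$ approximate probability densities on $\R^d$. For targets of smoothness $s>0$ supported in a cube, the worst-case error in $L^q$, $q\in[1,\infty]$, has the exact order $(m^2\log m)^{-s/d}$. For targets bounded away from zero on the cube, the error in Kullback-Leibler divergence has the exact order $(m^2\log m)^{-2s/d}$. We also prove an error bound for arbitrary targets in $L^q$ and extend the results to layers of unequal size. The rates are the same for all parental densities satisfying weak integrability and regularity conditions.
\end{abstract}

\section{Introduction}

A deep belief network (DBN, \cite{HOT06}) produces a sample in two stages. A restricted Boltzmann machine (RBM, \cite{Smo86}) draws the states of two layers of binary hidden units, and the lower layer then determines the law of the visible units; see \cite{Mon18} for background. With real-valued visible units, the outcome is a mixture of translates of a rescaled \emph{parental density} $\varphi_\sigma=\sigma^{-d}\varphi(\cdot/\sigma)$. A basic question is how many hidden units are needed to approximate a given density $f$ on $\R^d$.

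Sieber and Gehringer \cite{SG22} studied this question for layers of sizes $m$ and $m+1$. Their main theorem establishes universality in $L^q$ and states, for $1<q<\infty$, an error bound of order $m^{-(1-1/\min(q,2))}$ that does not depend on $f$. A power of $\sigma$ is lost in the proof, and no bound independent of $f$ can hold (Proposition~\ref{prop:free}). With this power restored, their argument gives
\begin{equation}\label{eq:old}
\inf_p\|f-p\|_{L^q}\leq\|f-f\star\varphi_\sigma\|_{L^q}+\frac{C_q\,\sigma^{-d(1-1/q)}\|\varphi\|_{L^q}}{m^{1-1/\min(q,2)}}\qquad\forall\,\sigma>0.
\end{equation}
For a target of smoothness $s\leq1$ in $L^2$, the resulting rate is $m^{-s/(2s+d)}$. The construction behind \eqref{eq:old} uses only $m$ of the $2^m$ states of the first hidden layer. We show that the same networks do much better, and we find their exact rate.

\paragraph{Contributions.} We consider the standard DBN, in which the location of the visible units is an affine function of the first hidden layer. Put $\Lambda=mn\log_2(2mn)$, where $m$ and $n$ are the layer sizes. Our results cover $n=m+1$ and all pairs in which neither size is below the fifth power of $\log_2(2mn)$.
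\begin{itemize}
\item We bound the $L^q$-error for an arbitrary target by its modulus of smoothness, of any order, at scale $\Lambda^{-1/d}$, plus tail terms. For $1<q<\infty$ the only hypothesis is that of \cite{SG22}, namely $f,\varphi\in L^q(\R^d)$.
\item On Besov balls of densities of any smoothness $s$ above the embedding threshold, the worst-case $L^q$-error has the exact order $\Lambda^{-s/d}$. For $n=m+1$ this more than doubles the exponent obtained from \eqref{eq:old}. The lower bound holds for every parental density, allows arbitrarily large weights, and is attained by one target for all $m$ and $n$ simultaneously.
\item For H\"older densities bounded away from zero on a cube, the worst-case Kullback-Leibler divergence has the exact order $\Lambda^{-2s/d}$.
\end{itemize}

\paragraph{Related works.} For binary visible units, universality of RBMs and DBNs is treated in \cite{LB08,MA11}, and the efficiency of Boltzmann machines has recently been studied in \cite{RD26}. Real-valued visible units were considered by Krause et al.\ \cite{KFGI13}, who embedded mixtures with $m$ components into DBNs with layers of sizes $m$ and $m+1$, and in the Gaussian case by \cite{GYZ22}. The same embedding underlies \cite{SG22}. The correctly scaled estimate \eqref{eq:old} for mixtures, and the rates it implies on Sobolev classes, are in Nguyen et al.\ \cite[Lemma 1, Corollary 5]{NNWG25}. No improvement of these mixture bounds could give our rate through this embedding: mixtures of $m$ translates cannot beat $(m\log m)^{-s/d}$, see Remark~\ref{rem:mixtures}. We know of no earlier matching upper and lower bounds for DBNs on smoothness classes of densities.

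For feed-forward ReLU networks, rates faster than the parameter count suggests are known from \cite{Yar18,SYZ22,Sie23}. Like \cite{Sie23}, we encode a multiscale piecewise polynomial approximation, an idea going back to \cite{BS67}. That a weight of a threshold circuit can store logarithmically many bits is due to Nechiporuk \cite{Nec64} and Lupanov \cite{Lup73}, see also Maass \cite{Maa94}; our use of injective tables is modelled on their construction. The additional difficulty in an undirected model is that reading a table changes the probability of the address, and Lemma~\ref{lem:memory} removes this effect exactly. Encoding Boolean circuits in ground states is classical \cite{Ros75,GP12}. So is the derivation of lower bounds from counts of sign patterns \cite{War68,MR99}, which we apply to Fourier coefficients of the network density.

\section{Deep Belief Networks}

Let $\brbm(m,n)$ be the set of probability distributions on $\{0,1\}^m\times\{0,1\}^n$ of the form
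\begin{equation*}
\pi(h_1,h_2)=\frac{e^{-\mathcal H(h_1,h_2)}}{\mathcal Z},\qquad \mathcal H(h_1,h_2)=\langle h_1,Wh_2\rangle+\langle b_1,h_1\rangle+\langle b_2,h_2\rangle,
\end{equation*}
with real weights $W$, real biases $b_1,b_2$ and normalizing constant $\mathcal Z$. We write $\D(\R^d)$ for the probability densities on $\R^d$ and $\D_q(\R^d)=\D(\R^d)\cap L^q(\R^d)$. Given $\varphi\in\D(\R^d)$, the class $\dbn_\varphi(d,m,n)$ consists of the densities
\begin{equation}\label{eq:dbn}
p(v)=\sum_{h_1,h_2}\pi(h_1,h_2)\,\varphi_\sigma\big(v-\mu(h_1)\big),\qquad \mu(h_1)=\mu_0+Uh_1,
\end{equation}
where $\pi\in\brbm(m,n)$, $\sigma>0$, $\mu_0\in\R^d$ and $U\in\R^{d\times m}$. This class is invariant under translations and dilations. The quantity of interest is
\begin{equation*}
e_q(f;m,n)=\inf_{p\in\dbn_\varphi(d,m,n)}\|f-p\|_{L^q}.
\end{equation*}

The definition in \cite{SG22} puts no restriction on the map $\mu:\{0,1\}^m\to\R^d$. We denote this larger class by $\fdbn_\varphi(d,m,n)$. All our upper bounds hold for it a fortiori. It has $d2^m$ location parameters, so that $m$ no longer measures the size of the model, and we treat it separately in Proposition~\ref{prop:free}. The approximations constructed in \cite{SG22} need only affine locations, because of the following fact.

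\begin{proposition}[\cite{LB08}, Theorem 2]\label{prop:lb}
A distribution on $\{0,1\}^m$ with at most $k$ support points is a limit of $h_1$-marginals of elements of $\brbm(m,k+1)$.
\end{proposition}

Take the unit vectors as support points and the desired locations as columns of $U$. This shows that, for $\varphi\in\D_q(\R^d)$, each mixture of $m$ translates of $\varphi_\sigma$ lies in the $L^q$-closure of $\dbn_\varphi(d,m,m+1)$.

Throughout, $|\cdot|$ is the maximum norm on $\R^d$. We call $\varphi\in\D(\R^d)$ \emph{$q$-admissible} in the following cases:
\begin{itemize}
\item $1<q<\infty$ and $\varphi\in L^q(\R^d)$;
\item $q=1$ and $\varphi\in L^{\tilde q}(\R^d)$ for some $\tilde q\in(1,\infty)$;
\item $q=\infty$, $\varphi$ is bounded, and there are $a,C>0$ with
\begin{equation}\label{eq:osc}
\int_{\R^d}\sup_{|z|<t}|\varphi(x+z)-\varphi(x)|\,dx\leq Ct^a\qquad\forall\,t\in(0,1].
\end{equation}
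\end{itemize}
We set $\tau(t)=\int_{|x|>t}\varphi(x)\,dx$, and say that $\varphi$ \emph{has a moment} if $\int|x|^a\varphi(x)\,dx<\infty$ for some $a>0$.

\begin{example}
The Gaussian and the truncated exponential densities have a moment and are $q$-admissible for all $q\in[1,\infty]$. Some regularity is necessary for $q=\infty$. If $\varphi$ is uniform on a nowhere dense compact set of positive measure, every density \eqref{eq:dbn} vanishes on a dense open set, so no continuous density can be approximated uniformly.
\end{example}

\section{Main Results}

We abbreviate
\begin{equation*}
\ell=\log_2(2mn),\qquad\Lambda=mn\ell,
\end{equation*}
and call $(m,n)\in\N^2$ \emph{regular} if $n=m+1$ or $\min(m,n)\geq\ell^5$. All but finitely many regular pairs satisfy the second condition. The modulus of smoothness of order $r\in\N$ is
\begin{equation*}
\omega_r(f,t)_q=\sup_{|z|\leq t}\Big\|\sum_{i=0}^r(-1)^{i}\binom ri f(\cdot+iz)\Big\|_{L^q}.
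\end{equation*}
Finally, $\Delta_q(f,R)$ denotes the $L^q$-distance from $f$ to the set of probability densities that vanish outside some translate of $[0,R)^d$.

\begin{theorem}\label{thm:jackson}
Let $q\in[1,\infty]$, $r\in\N$, and let $\varphi$ be $q$-admissible. There are $c,C>0$, depending only on $d,q,r,\varphi$, such that
\begin{equation}\label{eq:jackson}
e_q(f;m,n)\leq C\Big(\omega_r\big(f,R\Lambda^{-1/d}\big)_q+\Delta_q(f,R)+\tau(2^{cm})\|f\|_{L^q}\Big)
\end{equation}
for all $f\in\D_q(\R^d)$, all $R>0$ and all regular $(m,n)$. If $\varphi$ has a moment, the last term can be omitted.
\end{theorem}

\begin{remark}
Let $R\to\infty$ slowly with $m$. Then the right-hand side of \eqref{eq:jackson} tends to zero for every $f$ if $q<\infty$, and for every uniformly continuous $f$ if $q=\infty$. If $\varphi$ has a moment, $\omega_r(f,t)_q=O(t^s)$ and $f$ decays exponentially, then $R=O(\ell)$ gives the rate $\ell^s\Lambda^{-s/d}$.
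\end{remark}

The scale $\Lambda^{-1/d}$ is optimal, including the logarithm. Let $I=[0,1)^d$ and let $\D_q(I)$ be the set of $f\in\D_q(\R^d)$ vanishing outside $I$. For $s>0$ and $r=\lfloor s\rfloor+1$, put
\begin{equation*}
\mathscr B^s_{q_0}(L)=\big\{f\in\D_{q_0}(I):\ \omega_r(f,t)_{q_0}\leq Lt^s\ \ \forall\,t>0\big\}.
\end{equation*}
This is a ball of densities in the Besov space $B^s_{q_0,\infty}(\R^d)$, which contains the Sobolev space $W^{s,q_0}$ and, for $q_0=\infty$, the H\"older space $C^s$.

\begin{theorem}\label{thm:sharp}
Let $s>0$ and $q_0,q\in[1,\infty]$.
\begin{enumerate}
\item Suppose that $s>d(1/q_0-1/q)$ and that $\varphi$ is $q$-admissible and has a moment. There is a $C=C(d,s,q_0,q,\varphi)$ such that, for all $L>0$ and all regular $(m,n)$,
\begin{equation*}
e_q(f;m,n)\leq CL\,\Lambda^{-s/d}\qquad\forall\,f\in\mathscr B^s_{q_0}(L).
\end{equation*}
\item There is an $L_0=L_0(d,s)$ such that, for every $\varphi\in\D(\R^d)$, one can find $f\in\mathscr B^s_{q_0}(L_0)$ and $c>0$ with
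\begin{equation*}
e_q(f;m,n)\geq c\,\Lambda^{-s/d}\qquad\forall\,m,n\in\N.
\end{equation*}
\end{enumerate}
In particular, under the assumptions of the first part, for fixed $L\geq L_0$ and all $m\geq2$,
\begin{equation*}
\sup_{f\in\mathscr B^s_{q_0}(L)}\ \inf_{p\in\dbn_\varphi(d,m,m+1)}\|f-p\|_{L^q}\asymp\big(m^2\log m\big)^{-s/d}.
\end{equation*}
\end{theorem}

We turn to the Kullback-Leibler divergence $\KL(f\|p)=\int f\log(f/p)$. Let $\omega_r(f,t)_{q,I}$ be the modulus in which the norm is taken only over those $x$ with $x,x+rz\in I$. Let $\mathscr H^s(L,\eta)$ be the set of $f\in\D_\infty(I)$ with $\eta\leq f\leq L$ on $I$ and $\omega_{\lfloor s\rfloor+1}(f,t)_{\infty,I}\leq Lt^s$ for all $t>0$.

\begin{corollary}\label{cor:kl}
Let $s,L,\eta>0$, and let $\varphi$ be $\infty$-admissible with a moment. There is a $C>0$ such that, for all regular $(m,n)$,
\begin{equation*}
\inf_{p\in\dbn_\varphi(d,m,n)}\KL(f\|p)\leq C\Lambda^{-2s/d}\qquad\forall\,f\in\mathscr H^s(L,\eta).
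\end{equation*}
If $\eta\leq\frac12$ and $L$ is large enough, there are $f\in\mathscr H^s(L,\eta)$ and $c>0$ for which the left-hand side is at least $c\Lambda^{-2s/d}$ for all $m,n\in\N$.
\end{corollary}

The last result concerns unrestricted locations. Its first part shows that the quantitative bound of \cite[Theorem 3.1]{SG22} has to be corrected; the factor $\|\varphi_\sigma\|_{L^q}/\|\varphi\|_{L^q}=\sigma^{-d(1-1/q)}$ is missing there. The second part is an elementary observation: in this larger class, $m$ can be replaced by $2^m$ in \eqref{eq:old}.

\begin{proposition}\label{prop:free}
Let $1<q<\infty$, $\varphi\in\D_q(\R^d)$ and $m,n\in\N$. Write $e_q^{\mathrm{free}}(f)$ for the $L^q$-distance from $f$ to $\fdbn_\varphi(d,m,n)$.
\begin{enumerate}
\item The supremum of $e_q^{\mathrm{free}}(f)$ over $f\in\D_q(\R^d)$ is infinite.
\item For all $f\in\D_q(\R^d)$ and $\sigma>0$,
\begin{equation*}
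e_q^{\mathrm{free}}(f)\leq\|f-f\star\varphi_\sigma\|_{L^q}+\frac{C_q\,\sigma^{-d(1-1/q)}\|\varphi\|_{L^q}}{2^{m(1-1/\min(q,2))}}.
\end{equation*}
\end{enumerate}
\end{proposition}

\section{Proofs}

Sections~\ref{sec:ground}--\ref{sec:smooth} prepare the upper bounds and Section~\ref{sec:signs} the lower bounds. We write $[K]=\{0,\dots,K-1\}$. The constants $c,C>0$ may change from line to line. They never depend on $m$, $n$ or the target.

\subsection{Ground States of Restricted Boltzmann Machines}\label{sec:ground}

Consider polynomials $E(x,y,z)$ of degree at most two with integer coefficients, in \emph{core variables} $x\in\{0,1\}^{k_0}$ and two groups of \emph{side variables} $y\in\{0,1\}^{k_1}$, $z\in\{0,1\}^{k_2}$, which contain no monomial $y_iy_j$ or $z_iz_j$. We call such a polynomial a \emph{penalty of size $(k_0,k_1,k_2)$} if it is non-negative on all binary inputs. A \emph{zero} always means a binary zero.

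\begin{lemma}\label{lem:embed}
Let $E$ be a penalty of size $(k_0,k_1,k_2)$ with at least one zero, and let $k_0+k_1\leq m$, $k_0+k_2\leq n$. Let $X$ be the core part of a uniformly chosen zero, and let $\xi$ consist of $m-k_0-k_1$ independent fair bits, independent of $X$. Then there is a sequence in $\brbm(m,n)$ along which the joint law of $m-k_1$ fixed coordinates of $h_1$ converges to the law of $(X,\xi)$.
\end{lemma}
\begin{proof}
We may assume that $E$ is multilinear. Place $x,y$ in the first layer, and $z$ together with new variables $x'\in\{0,1\}^{k_0}$ in the second. Let $\tilde E$ arise from $E$ by replacing $x_ix_j$ with $x_ix_j'$ and $x_iy_j$ with $x_i'y_j$. For $B>\max|\tilde E|$, the function
\begin{equation*}
H=\tilde E+B\sum_i(x_i+x_i'-2x_ix_i')
\end{equation*}
is non-negative, and it vanishes exactly when $x=x'$ and $E=0$. Up to an additive constant, it is the energy of an RBM in which the unused units have zero weights and biases. Take $\mathcal H=tH$ and let $t\to\infty$.
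\end{proof}

We build penalties by two standard rules.
\begin{enumerate}
\item[(R1)] Let $E$ be a penalty and let $E'$ be a polynomial of the form above, possibly in further variables, which is non-negative wherever $E=0$. For an integer $B>\max|E'|$, the polynomial $BE+E'$ is a penalty whose zeros are the common zeros of $E$ and $E'$.
\item[(R2)] Consider a Boolean circuit of binary AND gates and negations whose inputs are core variables of a penalty. For bits $u,v,w$, the polynomial $uv-2(u+v)w+3w$ of \cite{Ros75} is non-negative and vanishes exactly if $w=uv$. Add one core variable and one such term per AND gate, write negations as $1-u$, and add one minus the output. The zeros of the new penalty are in bijection with those zeros of the old one that the circuit accepts.
\end{enumerate}

Integers are stored in core variables by their binary digits. The next lemma is the source of the rate $\Lambda$: with $2^b$ variables on one side and $O(2^a)$ on the other, it stores $a2^{a+b}$ bits.

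\begin{lemma}\label{lem:memory}
Let $a,b,t\in\N$ and let $\Theta:[2^a]\times[2^b]\to[2^a]^t$ be any map. There is a penalty with at most $b+8ta$ core variables and with $2^b$ and $12t2^a$ variables on the two sides that has the following property. Its core contains the digits of a triple $(i,j,w)$, and projection onto this triple is a bijection from the zeros to the graph $\{w=\Theta(i,j)\}$.
\end{lemma}
\begin{proof}
Put $A=2^a$. Let $\dist$ denote the Hamming distance of binary expansions. It is affine in the digits of one argument when the other is fixed. We start with the penalty
\begin{equation*}
1+\sum_{j'\in[2^b]}y_{j'}\big(2\dist(j,j')-1\big).
\end{equation*}
The coefficient of $y_{j'}$ is $-1$ for $j'=j$ and positive otherwise. Hence the zeros are characterized by $y_{j'}=\1\{j'=j\}$.

Next, let $(\rho_j)_{j\in[2^b]}$ be any permutations of $[3A]$. We show how to compute $\rho_j(i)$. For $v\in\{i,i+1\}$ and new side variables $(z_u)_{u\in[3A]}$, consider
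\begin{equation*}
G_v(z)=v^2+\sum_{u\in[3A]}z_u\Big(2\sum_{j'\in[2^b]}\rho_{j'}^{-1}(u)\,y_{j'}+1-2v\Big).
\end{equation*}
This is a polynomial of the permitted form in $y$, $z$ and the digits of $i$. If $y_{j'}=\1\{j'=j\}$, the coefficient of $z_u$ is the odd number $2\rho_j^{-1}(u)+1-2v$. Since $\rho_j$ is a permutation, the negative coefficients add up to
\begin{equation*}
\sum_{k=0}^{v-1}(2k+1-2v)=-v^2,
\end{equation*}
whatever the value of $j$. So $G_v\geq0$, with equality exactly if $z_u=\1\{\rho_j^{-1}(u)<v\}$ for all $u$. By (R1) we impose $G_{i+1}(z)=G_i(z')=0$ for two sets of variables $z,z'$ on the same side. Then $z_u-z_u'=\1\{u=\rho_j(i)\}$. For a new core integer $o\in[4A]$, the polynomial
\begin{equation*}
\sum_{u\in[3A]}(z_u-z_u')\dist(u,o)
\end{equation*}
therefore equals $\dist(\rho_j(i),o)$ on the current zeros, and (R1) enforces $o=\rho_j(i)$. This has cost $6A$ side variables and $a+2$ core variables, all determined by $(i,j)$.

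Now let $\Theta_k$ be a component of $\Theta$ and fix $j$. Choose $\rho_j'(i)\in[2A]$ for $i=0,\dots,A-1$ in turn, so that both $\rho_j'$ and $\rho_j=\rho'_j+\Theta_k(\cdot,j)$ are injective. This is possible because at most $2(A-1)$ values are excluded at each step. Extend both maps to permutations of $[3A]$. Compute $o=\rho_j(i)$ and $o'=\rho_j'(i)$ as above, and add $(w_k-o+o')^2$, which involves core variables only. Doing so for all $t$ components uses $12tA$ variables on the $z$-side and $a+b+ta+2t(a+2)\leq b+8ta$ core variables.
\end{proof}

\subsection{Compression of Piecewise Polynomials}\label{sec:compress}

We shall turn approximants into probability densities by the usual projection onto the simplex.

\begin{lemma}\label{lem:project}
Let $u:I\to\R$ be bounded and measurable, and choose $\theta\in\R$ such that $g_0=(u-\theta)_+$ has integral one over $I$. Then $\|f-g_0\|_{L^q(I)}\leq2\|f-u\|_{L^q(I)}$ for all $q\in[1,\infty]$ and $f\in\D_q(I)$.
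\end{lemma}
\begin{proof}
Let $q<\infty$, $w=u-g_0=\min(u,\theta)$ and $\Phi(t)=\sgn(t)|t|^{q-1}$. We have $\Phi(w)\leq\Phi(\theta)$, with equality where $g_0>0$. Thus $\int\Phi(w)g_0=\Phi(\theta)\geq\int\Phi(w)f$, and
\begin{equation*}
\int_I|w|^q=\int_I\Phi(w)(u-g_0)\leq\int_I\Phi(w)(u-f).
\end{equation*}
H\"older's inequality gives $\|u-g_0\|_{L^q(I)}\leq\|u-f\|_{L^q(I)}$. This extends to $q=\infty$ by taking limits, and the triangle inequality concludes.
\end{proof}

The \emph{cubes of level $l$} are the sets $2^{-l}(j+I)$, $j\in[2^l]^d$. We write $\lfloor x\rfloor_l$ for the lower corner of the one containing $x$. For fixed $r\in\N$, let $\mathcal P_l$ be the space of functions that vanish outside $I$ and are polynomials of degree less than $r$ on each cube of level $l$. A \emph{histogram of level $l$} is an element of $\D_\infty(I)$ that is constant on each such cube.

\begin{proposition}\label{prop:compress}
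Let $r\in\N$, $q_0,q\in[1,\infty]$ and $s>d(1/q_0-1/q)_+$. There is a $C>0$ such that the following holds if $mn\geq C$ and $\min(m,n)\geq\ell^5$. Let $L\geq1$ and $F=\sum_{l\geq0}F_l$, where $F_l\in\mathcal P_l$ and $\|F_l\|_{L^{q_0}}\leq L2^{-ls}$. Then there are a histogram $g$ of level $J\leq C\ell$ and a penalty of size $(k_0,k_1,k_2)$ with these properties:
\begin{enumerate}
\item $\|f-g\|_{L^q}\leq2\|f-F\|_{L^q}+CL\Lambda^{-s/d}$ for all $f\in\D_q(I)$.
\item $k_0+k_1\leq m/2$ and $k_0+k_2\leq n/2$.
\item The core contains the digits of a point $x\in I\cap2^{-J}\Z^d$. Under the uniform distribution on the zeros, each value $x$ has probability $2^{-Jd}g(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $I$ has measure one, we may decrease $q_0$ and assume that $q_0\leq q$ and $q_0<\infty$. Fix $\gamma\in(0,1]$ with $s>(d+\gamma)(1/q_0-1/q)$. Let $l_0$ be the largest integer with
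\begin{equation*}
N:=2^{l_0d}\leq c_0\Lambda.
\end{equation*}
The constant $c_0\in(0,1]$ is chosen in Step 4, and the constants of Steps 1--3 do not depend on it. For large $mn$ we have $1\leq l_0\leq2\ell$.

\emph{Step 1: Quantization.} On the cube $2^{-l}(j+I)$ write $F_l(x)=\sum_\alpha F^{l,\alpha}_j(2^lx-j)^\alpha$, where $\alpha$ runs through the multi-indices of degree less than $r$. By the equivalence of norms on polynomials, $\|F_l\|_{L^{q_0}}^{q_0}$ is comparable to $2^{-ld}\sum_{j,\alpha}|F_j^{l,\alpha}|^{q_0}$, and likewise for every element of $\mathcal P_l$. Set
\begin{equation*}
\bar\lambda_l=\begin{cases}L2^{-l_0s}\,2^{-(l_0-l)},&l\leq l_0,\\ L2^{-ls}\,2^{(l-l_0)(d+\gamma)/q_0},&l>l_0,\end{cases}
\end{equation*}
and pick $\lambda_l\in(\bar\lambda_l/2,\bar\lambda_l]$ with $\log_2(\lambda_l/L)\in\Z$. Let $\kappa^{l,\alpha}_j\in\Z$ be $F^{l,\alpha}_j/\lambda_l$ rounded towards zero. Let $\tilde F_l\in\mathcal P_l$ have the coefficients $\lambda_l\kappa_j^{l,\alpha}$. As $|\kappa|\leq|\kappa|^{q_0}$ for integers $\kappa$,
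\begin{equation}\label{eq:Ml}
\sum_j|\kappa_j^{l,\alpha}|\leq M_l:=\begin{cases}C2^{ld}\,2^{(l_0-l)(s+1)q_0},&l\leq l_0,\\ CN2^{-\gamma(l-l_0)},&l>l_0.\end{cases}
\end{equation}
In particular, $\tilde F_l=0$ for $l>l_1$, where $l_0\leq l_1\leq C\ell$.

Each rounding error is at most $\min(\lambda_l,|F_j^{l,\alpha}|)$. Hence $\|F_l-\tilde F_l\|_{L^\infty}\leq C\lambda_l$ and $\|F_l-\tilde F_l\|_{L^{q_0}}\leq CL2^{-ls}$. For $l\leq l_0$ we use the first bound. For $l>l_0$ we interpolate between the two:
\begin{equation*}
\|F_l-\tilde F_l\|_{L^q}\leq CL2^{-ls}\,2^{(l-l_0)(d+\gamma)(1/q_0-1/q)}.
\end{equation*}
Summing two geometric series, we find that $\tilde F=\sum_{l\leq l_1}\tilde F_l$ satisfies
\begin{equation}\label{eq:quant}
\|F-\tilde F\|_{L^q}\leq CLN^{-s/d}.
\end{equation}

\emph{Step 2: The histogram.} The coefficients of $\tilde F_l$ are bounded by $CL2^{ld}$. So on each cube of level $l_1$, the polynomial $\tilde F$ and its gradient are bounded by $L2^{C\ell}$. We can thus choose $l_1\leq J\leq C\ell$ such that $u(x)=\tilde F(\lfloor x\rfloor_J)$ satisfies $|u-\tilde F|\leq LN^{-s/d}$ on $I$. Next choose an integer $B\leq C\ell$ so large that $\lambda=L2^{-B}$ has two properties: $2^{Jd}\lambda\leq LN^{-s/d}$, and $\lambda_l(2^lx-j)^\alpha\in\lambda\Z$ for all $l\leq l_1$, all $j,\alpha$ and all $x\in2^{-J}\Z^d$. Then $u/\lambda$ is integer-valued.

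Let $\theta$ and $g_0$ be as in Lemma~\ref{lem:project}, and define on $I$
\begin{equation}\label{eq:G}
G=\lceil g_0/\lambda\rceil=\big(u/\lambda+\lceil-\theta/\lambda\rceil\big)_+,\qquad g=\frac{G}{\int_IG}.
\end{equation}
Since $|\theta|\leq\sup|u|+1$ and $L\geq1$, the integers in \eqref{eq:G} have $O(\ell)$ digits. We have $0\leq\lambda G-g_0\leq\lambda$, hence $1\leq\int_I\lambda G\leq1+\lambda$. Also $g_0\leq2^{Jd}$, because $g_0$ is a histogram of level $J$. It follows that
\begin{equation*}
|g-g_0|\leq\lambda+2^{Jd}\lambda\leq2LN^{-s/d}.
\end{equation*}
Together with \eqref{eq:quant}, Lemma~\ref{lem:project} and $N\geq2^{-d}c_0\Lambda$, this proves the first property.

\emph{Step 3: Encoding the coefficients.} Fix $l\leq l_1$ and $\alpha$. Concatenating the digits of $j$, we regard $\kappa^{l,\alpha}$ as a sequence indexed by $[P]$, $P=2^{ld}$. Suppose that it has $S$ non-zero entries. Describe each by a \emph{record}, consisting of its value $\kappa$ and its distance $\Delta$ from the preceding non-zero position (from $-1$ for the first). With a sign bit and the prefix code of \cite{Eli75}, which writes a $k$-digit integer after $k-1$ zeros, a record takes at most $3+2\log_2\Delta+2\log_2|\kappa|\leq C\ell$ bits.

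We have $S\leq\min(P,M_l)$. By concavity of the logarithm, for $S\geq1$ and any $\varepsilon\in(0,1)$ the total length of the records is at most
\begin{equation*}
S\Big(3+2\log_2\frac PS+2\log_2\frac{M_l}S\Big)\leq C_\varepsilon\min(P,M_l)^{1-\varepsilon}\max(P,M_l)^\varepsilon.
\end{equation*}
By \eqref{eq:Ml}, the minimum is at most $CN2^{-\gamma|l-l_0|}$ and the maximum is at most $CN2^{C|l-l_0|}$. For a small fixed $\varepsilon$, the total length is therefore at most $CN2^{-\gamma|l-l_0|/2}$.

Split the records into consecutive groups, closing a group as soon as it has at least $\ell$ bits. If $S=0$, use one empty group. The number of groups is at most
\begin{equation}\label{eq:groups}
1+Cc_0\,mn\,2^{-\gamma|l-l_0|/2}.
\end{equation}
Partition $[P]$ into intervals, one per group, each containing the non-zero positions of its group. For each group form a \emph{word} listing the endpoints of its interval, the preceding non-zero position, the number of its records, and the records themselves. A word has at most $C_1\ell$ bits, and it determines $\kappa^{l,\alpha}_j$ for all $j$ in its interval.

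\emph{Step 4: Storing the words.} Put $t=\lceil3C_1\rceil$, $\vartheta_l=c_1(1+|l-l_0|)^{-2}$ and
\begin{equation*}
a_l=\big\lfloor\log_2\big(\vartheta_l\max(m,n)\big)\big\rfloor,\qquad b_l=\big\lfloor\log_2\big(\vartheta_l\min(m,n)\big)\big\rfloor.
\end{equation*}
Here $c_1>0$ is a constant so small that $12t\sum_{l,\alpha}\vartheta_l\leq\frac14$. For $l\leq l_1$ we have $\vartheta_l\geq c\ell^{-2}$. Hence $a_l\geq\ell/3$ and $b_l\geq1$ for large $mn$, and a word fits into $ta_l$ bits. Moreover,
\begin{equation*}
2^{a_l+b_l}\geq\max\Big(2,\ \frac{c_1^2\,mn}{4(1+|l-l_0|)^4}\Big).
\end{equation*}
We fix $c_0$ so small that the right-hand side is at least \eqref{eq:groups} for all $l$.

For each $(l,\alpha)$, write every word exactly once into a table with addresses $[2^{a_l}]\times[2^{b_l}]$. Fill the remaining addresses with words whose interval is empty. Apply Lemma~\ref{lem:memory} to each table, with disjoint sets of variables, and add the penalties. We assign the groups of $12t2^{a_l}$ variables to the side of the wider layer. By the choice of $c_1$, we obtain $k_1\leq m/4$ and $k_2\leq n/4$. So far there are $O(\ell^2)$ core variables. The zeros correspond bijectively to the choices of one address in each table, and the core holds the words found there.

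\emph{Step 5: Sampling.} Add core variables for $x\in I\cap2^{-J}\Z^d$ and for an integer $v\in[2^{B'}]$, where $B'\leq C\ell$ and $2^{B'}>\max G$. By (R2) we impose two conditions:
\begin{itemize}
\item for each $(l,\alpha)$, the interval of the selected word contains the index of the cube of level $l$ containing $x$;
\item $v<G(x)$.
\end{itemize}
If the first condition holds, $G(x)$ can be computed from $x$ and the selected words by \eqref{eq:G}. There are $O(\ell)$ words with $O(\ell)$ records each. Reading a record takes a bounded number of searches for a leading one, shifts, additions and comparisons of $O(\ell)$-bit strings. Evaluating $G(x)$ then takes $O(\ell)$ arithmetic operations on $O(\ell)$-bit integers. Each of these operations needs $O(\ell^2)$ gates. Thus $k_0\leq C\ell^4\leq\min(m,n)/4$ for large $mn$, which proves the second property.

For a given $x$, exactly one choice of addresses satisfies the first condition, and exactly $G(x)$ values of $v$ satisfy the second. The number of zeros with this $x$ is therefore $G(x)$, which proves the third property.
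\end{proof}

\subsection{Smoothing by Independent Hidden Units}\label{sec:smooth}

Half of the first layer is still unused. We spend it on a random Bernoulli convolution, which makes even a very rough parental density behave like a smooth one. For a histogram $g$ of level $k$, let $g^\sharp$ be the law of $\lfloor Y\rfloor_k$, where $Y$ has density $g$. For $u=(u_1,\dots,u_k)\in(\R^d)^k$, let $\nu_u$ be the law of $\sum_j\xi_ju_j$ with independent fair bits $\xi_j$.

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be $q$-admissible. There are $c,C>0$ such that, for each $k\in\N$, one can choose $\sigma>0$ and $u$ for which $\psi=\nu_u\star\varphi_\sigma$ satisfies
\begin{align}
\int_{|x|>C2^{-ck}}\psi(x)\,dx&\leq\tau(2^{ck}),\label{eq:conc}\\
\|g^\sharp\star\psi-g\star\psi\|_{L^q}&\leq C\big(2^{-ck}+\tau(2^{ck})\big)\|g\|_{L^q}\label{eq:alias}
\end{align}
for all histograms $g$ of level $k$. For $q=\infty$ one can take $u=0$ and $\sigma=2^{-k/2}$.
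\end{lemma}
\begin{proof}
Let first $1<q<\infty$. With $\chi=2^{kd}\1_{2^{-k}I}$ we have $g=g^\sharp\star\chi$. The left-hand side of \eqref{eq:alias} is thus at most $\|\psi-\chi\star\psi\|_{L^q}$, while $\|g\|_{L^q}\geq1$.

Let $u_1,\dots,u_k$ be independent and uniform on $\{|x|\leq2^{-k/2}\}$, with joint law $\mathbb P$. Define the linear operator
\begin{equation*}
(T\phi)(u,x)=\big(\nu_u\star\phi-\chi\star\nu_u\star\phi\big)(x)
\end{equation*}
from $L^{q}(dx)$ to $L^{q}(\mathbb P\otimes dx)$. At the exponents $1$ and $\infty$ its norm is at most $2$. At the exponent $2$, Plancherel's theorem bounds its squared norm by $\sup_\zeta|1-\hat\chi(\zeta)|^2\,\mathbb E|\hat\nu_u(\zeta)|^2$, where
\begin{equation*}
\mathbb E|\hat\nu_u(\zeta)|^2=\bigg(\frac12+\frac12\prod_{i=1}^d\frac{\sin(2^{-k/2}\zeta_i)}{2^{-k/2}\zeta_i}\bigg)^k.
\end{equation*}
If $|\zeta|\geq2^{1+k/2}$, this expectation is at most $(3/4)^k$. Otherwise $|1-\hat\chi(\zeta)|\leq d2^{-k}|\zeta|\leq2d\,2^{-k/2}$. By the Riesz-Thorin theorem, $T$ has norm at most $C2^{-c'k}$ at the exponent $q$, for some $c'>0$.

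Take $c=\min\big(\frac14,\frac{c'}{2d+1}\big)$ and $\sigma=2^{-2ck}$. Since $\|\varphi_\sigma\|_{L^q}\leq\sigma^{-d}\|\varphi\|_{L^q}$, some realization of $u$ satisfies $\|\psi-\chi\star\psi\|_{L^q}\leq C2^{-ck}$. This gives \eqref{eq:alias}. The bound \eqref{eq:conc} follows from $|\sum_j\xi_ju_j|\leq k2^{-k/2}$ and $\sigma2^{ck}=2^{-ck}$.

For $q=1$ use the $\psi$ constructed for the exponent $\tilde q$. With $C$ from \eqref{eq:conc}, both $\psi$ and $\chi\star\psi$ have mass at most $\tau(2^{ck})$ outside $\{|x|\leq C+1\}$. On this cube, H\"older's inequality bounds the $L^1$-norm of their difference by a multiple of its $L^{\tilde q}$-norm.

For $q=\infty$, $u=0$ and $\sigma=2^{-k/2}$, condition \eqref{eq:osc} gives, for every $x$,
\begin{align*}
\big|(g^\sharp\star\varphi_\sigma-g\star\varphi_\sigma)(x)\big|&\leq\int g(y)\big|\varphi_\sigma(x-\lfloor y\rfloor_k)-\varphi_\sigma(x-y)\big|\,dy\\
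&\leq C2^{-ak/2}\|g\|_{L^\infty}.
\end{align*}
Both claims follow with $c=\min(\frac14,\frac a2)$.
\end{proof}

\begin{corollary}\label{cor:realize}
Let $\varphi$ be $q$-admissible, let $mn$ be large with $\min(m,n)\geq\ell^5$, and let $g$ be a histogram provided by Proposition~\ref{prop:compress}. Set $k=\lfloor m/(2d+2)\rfloor$, regard $g$ as a histogram of level $k$, and take $\psi$ from Lemma~\ref{lem:smooth}. Then $g^\sharp\star\psi$ lies in the $L^q$-closure of $\dbn_\varphi(d,m,n)$. Moreover, for all $f\in\D_q(I)$,
\begin{equation}\label{eq:master}
e_q(f;m,n)\leq C\Big(\|f-g\|_{L^q}+\omega_1(f,C2^{-cm})_q+\big(2^{-cm}+\tau(2^{cm})\big)\|f\|_{L^q}\Big).
\end{equation}
\end{corollary}
\begin{proof}
We have $J\leq C\ell\leq k$ for large $mn$. In the limit, Lemma~\ref{lem:embed} provides in the first layer the digits of a point $x$ with probabilities $2^{-Jd}g(x)$, as well as at least $m/2\geq(d+1)k$ independent fair bits. We use $d(k-J)$ of these as the binary digits $J+1,\dots,k$ of the coordinates of $x$, which produces the law $g^\sharp$. With $k$ further bits we add $\sum_j\xi_ju_j$. The resulting location is an affine function of $h_1$. The finitely many mixture weights converge and $\varphi_\sigma\in L^q$, so the densities \eqref{eq:dbn} converge to $g^\sharp\star\psi$ in $L^q$.

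By Young's inequality,
\begin{equation*}
\|f-g^\sharp\star\psi\|_{L^q}\leq\|f-f\star\psi\|_{L^q}+\|f-g\|_{L^q}+\|g\star\psi-g^\sharp\star\psi\|_{L^q}.
\end{equation*}
By \eqref{eq:conc} and Minkowski's inequality, the first term is at most $\omega_1(f,C2^{-ck})_q+2\tau(2^{ck})\|f\|_{L^q}$. For the last one use \eqref{eq:alias} and $\|g\|_{L^q}\leq\|f\|_{L^q}+\|f-g\|_{L^q}$.
\end{proof}

\subsection{Counting Sign Patterns}\label{sec:signs}

The lower bounds rest on the following result.

\begin{proposition}[\cite{War68,PR93}]\label{prop:warren}
Let $P_1,\dots,P_N$ be real polynomials of degree at most $\Delta\geq1$ in $D\leq N$ variables. The vector $(\sgn P_1,\dots,\sgn P_N)\in\{-1,0,1\}^N$ takes at most $(C\Delta N/D)^D$ values on $\R^D$, where $C$ is an absolute constant.
\end{proposition}

Fix $\beta\in C_c^\infty((0,1)^d)$ with $\int\beta=0$ and $\|\beta\|_{L^\infty}=1$, and put $b_0=\|\beta\|_{L^2}^2\leq1$. For $l\geq2$, let $\beta_{l,1},\dots,\beta_{l,N_l}$ be the $N_l=2^{(l-1)d}$ functions $\beta(2^l\cdot-j)$, $j\in\Z^d$, that are supported in $[\frac14,\frac34]^d$.

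\begin{lemma}\label{lem:signs}
Let $\varphi\in\D(\R^d)$, $s>0$ and $a_0\in(0,1]$. There are $c,C_2>0$, depending only on these data and on $\beta$, such that the following holds whenever $N_l\geq C_2\Lambda$. Let $f_0\in L^1(\R^d)$ be such that all the functions
\begin{equation*}
f_\epsilon=f_0+a_02^{-ls}\sum_{j=1}^{N_l}\epsilon_j\beta_{l,j},\qquad\epsilon\in\{-1,1\}^{N_l},
\end{equation*}
belong to $\D_1(I)$. Then the proportion of $\epsilon$ with $e_1(f_\epsilon;m,n)<c2^{-ls}$ is at most $e^{-N_l/16}$.
\end{lemma}
\begin{proof}
Write $K=2^l$, $N=N_l$, $A=a_0K^{-s}$ and $\delta=2^{-d}b_0A/56$. By Jackson's theorem there are real $\Z^d$-periodic trigonometric polynomials $T_j$ of degree at most $K^C$ that are uniformly within $b_0K^{-d}/2$ of the periodic extensions of the $\beta_{l,j}$. As the bumps have disjoint supports,
\begin{equation}\label{eq:tests}
\sum_j|T_j|\leq2,\qquad\epsilon_j\int T_j(f_\epsilon-f_0)\geq\tfrac12Ab_0K^{-d}.
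\end{equation}
By Bernstein's inequality, the $T_j$ have a common Lipschitz constant $H$ with $1\leq H\leq K^C$. Suppose that $\|f_\epsilon-p\|_{L^1}<\delta$ for some $p\in\dbn_\varphi(d,m,n)$. Then $p$ is the density of $Y+\sigma X$, where $Y=\mu_0+Uh_1$, and $X$ has density $\varphi$ and is independent of $Y$.

\emph{Discretizing the scale.} Since $\int_Ip>1-\delta$, there is a value $y$ of $Y$ with $\mathbb P(y+\sigma X\in I)>1-\delta$. So $X$ lies with probability greater than $1-\delta>\frac12$ in a cube of side $1/\sigma$. Because $\varphi$ is integrable, this forces $\sigma\leq C$. Fix $R_0$ with $\tau(R_0)\leq\frac12$. The cube must meet $\{|x|\leq R_0\}$, whence $\tau(R_0+1/\sigma)\leq\delta$. The number $t_\delta=\min\{t\geq0:\tau(t)\leq\delta\}>0$ therefore satisfies $\sigma t_\delta\leq\sigma R_0+1\leq C$.

Round $\sigma$ up to an integer multiple $\sigma'$ of $\delta/(NHt_\delta)$. Then $\sigma'$ belongs to a set $\Sigma$ of at most $K^C$ elements, which depends neither on $p$ nor on $\epsilon$. Let $p'$ be the density of $Y+\sigma'X$. Distinguishing the cases $|X|\leq t_\delta$ and $|X|>t_\delta$, we obtain
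\begin{equation*}
\sum_j\Big|\int T_j(p-p')\Big|\leq\mathbb E\sum_j\big|T_j(Y+\sigma X)-T_j(Y+\sigma'X)\big|\leq\delta+4\delta.
\end{equation*}
Hence $\sum_j|\int T_j(f_\epsilon-p')|\leq7\delta$. By \eqref{eq:tests}, the vector
\begin{equation}\label{eq:pattern}
\Big(\sgn\int T_j(p'-f_0)\Big)_{j=1}^N
\end{equation}
differs from $\epsilon$ in at most $14\delta K^d/(Ab_0)=N/4$ positions.

\emph{Counting.} Fix $\sigma'\in\Sigma$. For $k\in\Z^d$,
\begin{equation*}
\mathcal Z\int e^{2\pi\mathrm i\langle k,v\rangle}p'(v)\,dv=\mathbb E\big[e^{2\pi\mathrm i\sigma'\langle k,X\rangle}\big]\sum_{h_1,h_2}e^{-\mathcal H(h_1,h_2)}e^{2\pi\mathrm i\langle k,\mu_0+Uh_1\rangle},
\end{equation*}
and the expectation does not depend on the remaining parameters. Take as variables $e^{-w}$ for each entry $w$ of $W,b_1,b_2$, and $\cos(2\pi w)$, $\sin(2\pi w)$ for each entry $w$ of $U,\mu_0$. There are $D=mn+m+n+2d(m+1)\leq Cmn$ of them, and $D\leq N$ if $C_2$ is large. Each $\mathcal Z\int T_j(p'-f_0)$ is a real polynomial in these variables, of degree at most $D+d(m+1)K^C\leq K^{C'}$. As $\mathcal Z>0$, Proposition~\ref{prop:warren} and a union over $\Sigma$ show that \eqref{eq:pattern} takes at most $K^{Cmn}$ values.

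By Hoeffding's inequality, each value is within Hamming distance $N/4$ of at most $2^Ne^{-N/8}$ vectors $\epsilon$. The proportion of $\epsilon$ with $e_1(f_\epsilon;m,n)<\delta$ is thus at most $\exp(Cmn\log N-N/8)$. This is at most $e^{-N/16}$ if $N\geq C_2mn\log_2(2mn)$ with $C_2$ large.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:jackson} and \ref{thm:sharp}}\label{sec:main}

The upper bounds are obtained in three steps:
\begin{enumerate}
\item Expand the target into piecewise polynomials.
\item Replace the expansion by the histogram of Proposition~\ref{prop:compress}.
\item Realize the histogram by Corollary~\ref{cor:realize}. The exponential errors in \eqref{eq:master} are negligible, since for $m\geq\ell^5$ the quantity $2^{-cm}$ decays faster than any power of $\Lambda$.
\end{enumerate}

We need some classical facts on moduli of smoothness, valid for all $q\in[1,\infty]$. By Whitney's inequality on dyadic cubes (see \cite{DP88}), for $f\in L^q(I)$ there are $S_l\in\mathcal P_l$ with
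\begin{equation}\label{eq:whitney}
\|f-S_l\|_{L^q(I)}\leq C\omega_r(f,2^{-l})_{q,I}.
\end{equation}
We always put $F_0=S_0$ and $F_l=S_l-S_{l-1}$. Next, by \cite[Section 5.4]{BS88},
\begin{equation}\label{eq:moduli}
\omega_r(f,\lambda t)_q\leq(1+\lambda)^r\omega_r(f,t)_q,\qquad\omega_1(f,t)_q\leq Ct\int_t^\infty\frac{\omega_r(f,v)_q}{v^2}\,dv.
\end{equation}
The second estimate is Marchaud's inequality. Finally, taking a coordinate vector as the step $z$ shows that
\begin{equation}\label{eq:support}
1\leq\|f\|_{L^q}\leq\omega_r(f,1)_q\qquad\forall\,f\in\D_q(I).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
Replacing $f$ by another density $\tilde f$ changes $e_q$, $\omega_r$ and the $L^q$-norm by at most $2^r\|f-\tilde f\|_{L^q}$. It is therefore enough to treat densities vanishing outside a cube of side $R$. By translation and dilation, we may assume that $R=1$ and $f\in\D_q(I)$.

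Put $\delta=\Lambda^{-1/d}\leq1$ and $\omega=\omega_r(f,\delta)_q$. By \eqref{eq:moduli} and \eqref{eq:support},
\begin{equation}\label{eq:omega}
\omega\geq(\delta/2)^r\|f\|_{L^q}\geq(\delta/2)^r.
\end{equation}
If $mn$ is bounded, the claim follows from \eqref{eq:omega} with $p=\varphi$. So let $mn$ be large, and hence $\min(m,n)\geq\ell^5$.

Choose $l_*$ with $2^{-l_*}\leq\delta<2^{1-l_*}$. By \eqref{eq:whitney}--\eqref{eq:support}, we have $\|f-S_{l_*}\|_{L^q}\leq C\omega$ and
\begin{equation*}
\|F_l\|_{L^q}\leq C\omega_r(f,2^{1-l})_q\leq L2^{-lr}\quad\text{for }l\leq l_*,\qquad L:=C\delta^{-r}\omega.
\end{equation*}
By \eqref{eq:omega} we may assume $L\geq1$. Proposition~\ref{prop:compress}, applied to $S_{l_*}=\sum_{l\leq l_*}F_l$ with $s=r$ and $q_0=q$, gives a histogram $g$ with $\|f-g\|_{L^q}\leq C\omega$.

For $t\leq\delta^{r+1}$, split the integral in \eqref{eq:moduli} at $\delta$ and use \eqref{eq:omega}:
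\begin{equation*}
\omega_1(f,t)_q\leq C\omega+Ct\delta^{-1}\|f\|_{L^q}\leq C\omega.
\end{equation*}
For large $mn$ we have $C2^{-cm}\leq\delta^{r+1}$, so \eqref{eq:master} and \eqref{eq:omega} yield
\begin{equation*}
e_q(f;m,n)\leq C\omega+C\tau(2^{cm})\|f\|_{L^q}.
\end{equation*}
If $\varphi$ has a moment of order $a$, then $\tau(2^{cm})\leq C2^{-acm}\leq C\delta^r$, and the last term is at most $C\omega$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $r=\lfloor s\rfloor+1$. An $r$-th difference of a function vanishing outside $I$ is supported in a set of measure at most $r+1$. By H\"older's inequality,
\begin{equation}\label{eq:nest}
\mathscr B^s_{q_0}(L)\subset\mathscr B^s_{q_1}\big((r+1)L\big)\qquad\text{for }q_1\leq q_0.
\end{equation}

\emph{Upper bound.} By \eqref{eq:nest} we may assume $q_0\leq q$. Let $f\in\mathscr B^s_{q_0}(L)$, so that $1\leq\|f\|_{L^{q_0}}\leq L$ by \eqref{eq:support}. The embedding $B^s_{q_0,\infty}(\R^d)\subset B^{s'}_{q,\infty}(\R^d)$ with $s'=s-d(1/q_0-1/q)>0$, see \cite[Chapter 6]{Nik75}, gives
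\begin{equation*}
\|f\|_{L^q}\leq CL,\qquad\omega_1(f,t)_q\leq CLt^{\min(s',1/2)}.
\end{equation*}
For bounded $mn$ we can again take $p=\varphi$. Otherwise, \eqref{eq:whitney} gives $f=\sum_lF_l$ with $\|F_l\|_{L^{q_0}}\leq CL2^{-ls}$. Proposition~\ref{prop:compress} provides $g$ with $\|f-g\|_{L^q}\leq CL\Lambda^{-s/d}$. The other terms in \eqref{eq:master} are at most $CL2^{-cm}\leq CL\Lambda^{-s/d}$.

\emph{Lower bound.} Fix a probability density $\bar f\in C_c^\infty((0,1)^d)$ with $\bar f\geq1$ on $[\frac14,\frac34]^d$, and $a_0\in(0,1]$ with $a_0\sum_{l\geq2}2^{-ls}\leq\frac12$. With independent uniform signs $\epsilon_{l,j}$, set
\begin{equation}\label{eq:hard}
f=\bar f+a_0\sum_{l\geq2}2^{-ls}\sum_{j=1}^{N_l}\epsilon_{l,j}\beta_{l,j}.
\end{equation}
Every realization is a probability density, and
\begin{equation*}
\omega_r(f,t)_\infty\leq C\sum_{l\geq0}2^{-ls}\min\big(1,(2^lt)^r\big)\leq Ct^s.
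\end{equation*}
By \eqref{eq:nest}, $f\in\mathscr B^s_{q_0}(L_0)$ with $L_0$ depending only on $d$ and $s$.

Enlarge the constant $C_2$ of Lemma~\ref{lem:signs} so that $\sum_{m,n\geq1}e^{-C_2mn/16}<1$. Given $(m,n)$, let $l\geq2$ be minimal with $N_l\geq C_2\Lambda$, so that $2^{-ls}\geq c\Lambda^{-s/d}$. We apply the lemma conditionally on the signs of all other levels and obtain
\begin{equation*}
\mathbb P\big(e_1(f;m,n)<c\Lambda^{-s/d}\big)\leq e^{-C_2mn/16}.
\end{equation*}
Hence some realization satisfies $e_1(f;m,n)\geq c\Lambda^{-s/d}$ for all $m$ and $n$. Finally, every probability density $p$ has $\int_{\R^d\setminus I}p=\int_I(f-p)$, and so
\begin{equation*}
\|f-p\|_{L^1}\leq2\|f-p\|_{L^1(I)}\leq2\|f-p\|_{L^q}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem:mixtures}
The lower bound can be run for mixtures of $m$ translates of $\varphi_\sigma$, with $\sigma>0$ arbitrary. The only change is that the polynomials in Lemma~\ref{lem:signs} now have $D=(2d+1)m$ variables, namely the mixture weights and the sines and cosines of the locations. Thus $\Lambda$ is replaced by $m\log_2(2m)$, and the worst-case error of such mixtures on $\mathscr B^s_{q_0}(L_0)$ is at least $c(m\log_2(2m))^{-s/d}$.
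\end{remark}

\subsection{Kullback-Leibler Approximation on the Cube}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
By \eqref{eq:osc} and Fatou's lemma, $\varphi$ is continuous at almost every point. Translating $\varphi$ changes neither the hypotheses nor the class of networks. We may therefore assume that $\varphi$ is bounded away from zero near the origin. For bounded $mn$, the upper bound follows by taking $p=\varphi_\sigma$ with a fixed large $\sigma$.

Let now $mn$ be large and $f\in\mathscr H^s(L,\eta)$. By \eqref{eq:whitney} and Proposition~\ref{prop:compress} with $q_0=q=\infty$, we find a histogram $g$ of level $J\leq C\ell$ with $\|f-g\|_{L^\infty}\leq C\Lambda^{-s/d}$. In particular, $\eta/2\leq g\leq2L$ on $I$. Lemma~\ref{lem:smooth} and Corollary~\ref{cor:realize} give $\sigma\leq1$ and $p\in\dbn_\varphi(d,m,n)$ with
\begin{equation*}
\|p-g\star\varphi_\sigma\|_{L^\infty}\leq C2^{-cm}.
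\end{equation*}
For $x\in I$, the set $(x-I)/\sigma$ contains an open cube of side $\frac12$ with a vertex at the origin. So $g\star\varphi_\sigma\geq c$ on $I$, and consequently $c\leq p\leq C$ almost everywhere on $I$.

A histogram of level $J$ satisfies $\omega_1(g,t)_1\leq2d\,2^Jt$. With \eqref{eq:conc} and the moment assumption, we get $\|g-g\star\varphi_\sigma\|_{L^1}\leq C2^{J-cm}$, and hence
\begin{equation*}
\|g-p\|_{L^1(I)}\leq C2^{J-cm}\leq C\Lambda^{-2s/d}.
\end{equation*}
From $\log t\leq t-1$ and $\int_If=\int_Ig$ we conclude
\begin{align*}
\KL(f\|p)&\leq\int_I\frac{(f-p)^2}{p}+\int_I(g-p)\\
&\leq C\|f-g\|_{L^\infty}^2+C\|g-p\|_{L^1(I)}\leq C\Lambda^{-2s/d}.
\end{align*}

For the lower bound, take $\bar f=\1_I$ in \eqref{eq:hard}. Every realization then lies in $\mathscr H^s(L,\frac12)$ for large $L$. As before, one of them satisfies $e_1(f;m,n)\geq c\Lambda^{-s/d}$ for all $m,n$. Pinsker's inequality $\KL(f\|p)\geq\frac12\|f-p\|_{L^1}^2$ finishes the proof.
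\end{proof}

\subsection{Networks with Unrestricted Locations}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Each element of $\fdbn_\varphi(d,m,n)$ is a mixture of $2^m$ translates of some $\varphi_\sigma$. By Proposition~\ref{prop:lb}, it lies in the $L^q$-closure of $\dbn_\varphi(d,2^m,2^m+1)$. The density $f$ from the second part of Theorem~\ref{thm:sharp}, with $q_0=q$, thus has $e_q^{\mathrm{free}}(f)>0$. By dilation invariance,
\begin{equation*}
e_q^{\mathrm{free}}\big(\lambda^df(\lambda\,\cdot)\big)=\lambda^{d(1-1/q)}e_q^{\mathrm{free}}(f)\longrightarrow\infty\qquad\text{as }\lambda\to\infty.
\end{equation*}

The second part is Maurey's sampling argument. Set all weights and biases to zero, so that $h_1$ is uniform. Draw the $2^m$ locations $\mu(h_1)$ independently with density $f$. The functions $\varphi_\sigma(\cdot-\mu(h_1))-f\star\varphi_\sigma$ are independent centred random elements of $L^q$, of norm at most $2\|\varphi_\sigma\|_{L^q}$. The space $L^q$ has type $t=\min(q,2)$, so $\mathbb E\|\sum_iZ_i\|_{L^q}^t\leq C_q\sum_i\mathbb E\|Z_i\|_{L^q}^t$ for independent centred $Z_i$, see \cite[Section 9.2]{LT91}. For some realization, the average $p$ of the translates therefore satisfies
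\begin{equation*}
\|p-f\star\varphi_\sigma\|_{L^q}\leq C_q2^{-m(1-1/t)}\|\varphi_\sigma\|_{L^q}.\qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

The accuracy with which a deep belief network with hidden layers of sizes $m$ and $n$ approximates smooth densities is governed by the single quantity $mn\log(mn)$. For $n=m+1$, an $L^q$-error $\varepsilon$ on a ball of densities of smoothness $s$ requires, and is achieved by, a number of hidden units of order $\varepsilon^{-d/(2s)}/\sqrt{\log(1/\varepsilon)}$. The rate does not saturate as $s$ grows. Among admissible parental densities with a moment, the choice of $\varphi$ affects only the constants.

Our constants depend on the dimension, and we have not tried to optimize them. The upper bounds also leave open the case in which one layer has fewer than $\log_2^5(2mn)$ units. Finally, the networks we construct operate near zero temperature and their weights depend discontinuously on the target. It would be interesting to know which rates remain attainable when the Gibbs sampler of the RBM is required to mix quickly.

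\end{document}
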